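# Minimax Rates for Predicting Nonlinear Dynamical Systems with Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of the outputs of an unknown nonlinear dynamical system whose state is hidden. We assume nothing about stability, observability or the inputs. For polynomial systems with $n$ state variables, we show that the worst-case minimax number of mistakes in $T$ rounds is $\Theta(T^{n/(n+1)})$. The minimax Flow regret on arbitrary sequences is $\Theta(T^{(2n+1)/(2n+2)})$. The exponents depend on the hidden dimension alone. We also determine the exact dependence on the number of unknown parameters and on the number of arbitrary shocks to the state. The optimal learner tracks the state on algebraic varieties and discards what it knows on a geometric schedule. The same method gives regret $O(T^{1-\varepsilon})$ for recurrent networks with the usual analytic activations and arbitrary weights. In contrast, a single known ReLU network can be unlearnable.

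## 1 Introduction

A discrete-time dynamical system with hidden state is given by the equations
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t).$$
An observer sees the inputs $u_t$ and the outputs $y_t$, but not the states $x_t$. This is the standard model in control, and it also describes recurrent neural networks. We consider a learner who must predict each output before seeing it, knowing only that $(f,h)$ lies in a class $\mathcal F$.

Raman, Subedi and Tewari (2025) developed a learning theory for this problem under the 0-1 loss when the state is visible. They showed that a complexity measure defined by trees of trajectories gives the optimal number of mistakes, and they posed partial observability as a future direction. Hazan, Shalev-Shwartz and Srebro (2025) have since proposed learnability under hidden state as a research program.

Hiding the state creates a new kind of difficulty. Suppose that $f$ is an unknown polynomial map of bounded degree. If the state is visible, linear algebra gives a mistake bound independent of $T$. If it is hidden, the $t$-th output is a polynomial in the unknowns whose degree is exponential in $t$. The usual counting arguments then give only the trivial bound $O(T)$. There is also a reason to expect that bound to be tight: a chaotic map can read a new digit of its initial state in every round. Piecewise linear systems do exactly this (Theorem 4(ii)).

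We show that polynomial systems cannot, and we determine how close they come. Consider a family with $n$ state variables and $N$ unknown parameters, whose state may be overwritten at $S$ unknown times. Define
$$\Phi:=N^{\frac1{n+1}}\,T^{\frac n{n+1}}+(S+1)^{\frac1n}\,T^{\frac{n-1}n}.\tag{1}$$
Our contributions are the following.

(i) **Realizable rates.** Every polynomial family of degree $d$, over every field, can be learned with $O(n\log(2d)\,\Phi)$ mistakes. A quadratic family forces $\Omega(\Phi/n)$ mistakes. In particular, for the class of all real polynomial systems of a fixed degree $d\ge5$, the minimax rate is $\Theta(T^{n/(n+1)})$.

(ii) **Agnostic rates.** For fixed $n$ and $d\ge 2$, the worst-case minimax Flow regret is $\Theta(\sqrt{T\Phi})$, with no logarithmic gap.

(iii) **Systems without inputs.** Even with no inputs, the number of mistakes is $T^{1-\Theta(1/n)}$, up to factors polynomial in $n$. This holds for all horizons up to an exponential tower of height $\Omega(n)$.

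(iv) **Recurrent networks.** Every recurrent architecture built from arithmetic, exponentials and logarithms has regret $O(T^{1-\varepsilon})$ for some $\varepsilon>0$, uniformly over its weights. This covers tanh networks, LSTMs and GRUs.

The main idea is that information about a hidden state becomes more expensive to refine as it ages. An observation confines the state to a variety. The dynamics increase the degree of that variety exponentially, so a later observation can break it into exponentially many pieces. Our learner therefore keeps a variety obtained from $c$ observations for only $L^c$ rounds, and then forgets everything except what it has learned about the parameters. The lower bound mirrors this schedule. It uses the hidden variables as checkpoints to play a chaotic orbit backwards.

### 1.1 Related Works

Prediction under partial observation is well developed for linear systems (Hazan et al., 2017; Ghai et al., 2020; Tsiamis and Pappas, 2020; Pai and Zheng, 2026). Dogariu et al. (2025) treat nonlinear systems by spectral filtering, assuming bounded trajectories and non-expansive dynamics. These works give efficient algorithms for real-valued losses. Our results are information-theoretic and concern exact outputs, but they allow expansion, chaos and unbounded states. Doron-Arad et al. (2026) study a different form of hidden computation, in which an autoregressive model starts from a visible prompt in each round.

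Koiran and Sontag (1998) show that the VC dimension of recurrent networks grows at least linearly with the sequence length. This holds for nonlinear polynomial, piecewise polynomial and sigmoidal activations alike. Such capacity bounds give nothing on a single trajectory and do not distinguish the learnable activations from the unlearnable ones. Mistake bounds for polynomial recurrences with *visible* state go back to Lagarias and Reeds (1988) and Krawczyk (1992).

Delay embedding (Takens, 1981) recovers the state of a generic system. For arbitrary polynomial systems, chain conditions give finite-time observability (Sontag, 1979). Without inputs, they imply a finite mistake bound. The published bounds on the length of these chains are of Ackermann type, or of tower type for dimension-preserving maps (Novikov and Yakovenko, 1999; see also Clemente et al., 2023). With inputs, we show that no finite mistake bound exists. We know of no earlier sublinear bound for this setting.

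We use several existing tools. The learner aggregates its guesses by weighted majority (Littlestone and Warmuth, 1994), and its analysis uses the degree theory of Heintz (1983). The input sequence in the lower bound is a checkpointing schedule of the kind used in reversible computation, automatic differentiation and hash-chain traversal (Bennett, 1989; Griewank, 1992; Coppersmith and Jakobsson, 2002). The agnostic upper bound invokes the optimal multiclass regret bound of Ashkezari and Ben-David (2026), which sharpens Hanneke et al. (2023).

## 2 Preliminaries

### 2.1 Discrete-time Dynamical Systems with Hidden State

Fix a state space $\mathcal X$, an input space $\mathcal U$ and an output space $\mathcal Y$. A *system* is a pair of maps $f:\mathcal X\times\mathcal U\to\mathcal X$ and $h:\mathcal X\times\mathcal U\to\mathcal Y$. Let $\mathcal F$ be a class of systems.

A *run of $\mathcal F$ with $S$ shocks* on inputs $u_1,\dots,u_T$ consists of a system $(f,h)\in\mathcal F$ and states $x_1,\dots,x_T$ such that $x_{t+1}=f(x_t,u_t)$ for all but at most $S$ values of $t<T$. The exceptional transitions are the shocks. The initial state is arbitrary. The outputs of the run are $h(x_t,u_t)$.

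**Definition 1 (Polynomial family).** Let $K$ be a field, $\mathcal X=K^n$ and $\mathcal Y=K^p$, and let $\mathcal U$ be any set. A *polynomial family of format $(n,N,d)$* is a class $\{(f_\theta,h_\theta):\theta\in K^N\}$ such that, for each fixed $u$, every coordinate of $f_\theta(x,u)$ and $h_\theta(x,u)$ is a polynomial of degree at most $d$ in $(\theta,x)$.

Throughout, $n,d\ge1$ and $N,S\ge0$. The dependence on $u$ is unrestricted. Upper bounds pass to subclasses, so they also apply to systems over the integers.

### 2.2 Learning-to-Predict from Outputs

In round $t$, nature reveals $u_t$, the learner predicts $\hat y_t$, and nature reveals $y_t$. The learner knows $\mathcal F$, $T$ and $S$, and may randomize. A stream $(u_t,y_t)_{t\le T}$ is *realizable* if the $y_t$ are the outputs of a run with $S$ shocks. The minimax expected number of mistakes is
$$\operatorname M(T,S,\mathcal F):=\inf_{\text{learners}}\ \sup_{\text{realizable streams}}\ \mathbb E\sum_{t=1}^T\mathbb 1\{\hat y_t\ne y_t\}.$$

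In the agnostic setting the stream is arbitrary. Extending the definition of Raman et al. (2025), the minimax *Flow regret* is
$$\operatorname{FR}(T,S,\mathcal F):=\inf_{\text{learners}}\ \sup_{\text{streams}}\Big(\mathbb E\sum_{t=1}^T\mathbb 1\{\hat y_t\ne y_t\}-\min_{\text{runs}}\sum_{t=1}^T\mathbb 1\{h(x_t,u_t)\ne y_t\}\Big).$$
The minimum is over runs with $S$ shocks on the inputs of the stream. We omit $S$ from the notation when it is zero.

Our realizable learners satisfy a stronger guarantee, which we will need in the agnostic setting.

**Definition 2 (Mistake bound with blanks).** Allow nature, when it reveals $u_t$, to declare the round *blank*. In a blank round no prediction is made and no output is revealed. A deterministic learner has *mistake bound $D$ with blanks* if it errs at most $D$ times whenever the revealed outputs agree with a run of length at most $T$ with $S$ shocks.

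### 2.3 Complexity Measures

We measure a set of candidate states by its dimension and its degree. Varieties are Zariski closed subsets of affine space over the algebraic closure $\bar K$, and $\overline A$ is the Zariski closure of $A$. The degree of a variety is the sum of the degrees of all its irreducible components.

The closure of a polynomial image of an irreducible variety is irreducible and has no larger dimension. A proper closed subset of an irreducible variety has smaller dimension. We also use the following facts.

**Fact 1 (Heintz, 1983).** Affine space has degree $1$, and the zero set of a nonconstant polynomial of degree $d$ has degree at most $d$. For varieties $V,W$ and a linear map $\pi$,
$$\deg(V\cap W)\le\deg V\deg W,\qquad \deg(V\times\bar K^n)=\deg V,\qquad \deg\overline{\pi(V)}\le\deg V.$$

### 2.4 Combinatorial Dimensions

A *Littlestone tree* for a class $\mathcal C$ of functions is a complete binary tree with an instance at each internal node and two distinct labels on the edges leaving that node. Every root-to-leaf path must agree with some function in $\mathcal C$. The supremum of the depths of such trees is the *Littlestone dimension* $\operatorname{Ldim}(\mathcal C)$ (Littlestone, 1988; Daniely et al., 2015).

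**Fact 2 (Ashkezari and Ben-David, 2026).** There is a universal constant $C$ with the following property. For every nonempty class $\mathcal C$ of finite Littlestone dimension, with arbitrary instance and label spaces, and every $T$, some randomized online learner has expected 0-1 regret at most $C\sqrt{\operatorname{Ldim}(\mathcal C)\,T}$ on every labeled sequence of length $T$.

## 3 Realizable Learnability

Our main result determines the worst-case mistake bound in terms of the quantity $\Phi$ in (1).

**Theorem 1 (Minimax Expected Mistakes).**

(i) *Every polynomial family $\mathcal F$ of format $(n,N,d)$, over any field, satisfies*
$$\operatorname M(T,S,\mathcal F)\le10(n+2)\log_2(4d)\,\Phi.$$
*A deterministic learner achieves this bound, even with blanks.*

(ii) *For all $n$ and $N$, there is a real polynomial family $\mathcal F_{n,N}$ of format $(n,N,2)$, with finitely many inputs and a scalar output, such that*
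$$\operatorname M(T,S,\mathcal F_{n,N})\ge\frac{\Phi}{128\,n}\qquad\text{whenever }T\ge64n^2\max\{N,S+1\}.$$

The second term of $\Phi$ is the cost of tracking the state of a known system. The first term is the cost of not knowing the system. Thus the unknown parameters change the exponent exactly as one more state variable would, however many of them there are.

We outline the proofs here and give them in Appendices A and B. For the upper bound, the learner guesses an irreducible variety containing the pair $(\theta,x_t)$. If the output is constant on this variety, the guess predicts it. Otherwise the observed output cuts the variety, and the learner guesses a component of the intersection.

A cut costs a number of bits proportional to the age of the variety. The $c$-th cut happens within $L^{c-1}$ rounds of the first, and the variety is then kept until it is $L^c$ rounds old. The average cost is therefore $O(1/L)$ per round. A sequence of $n+1$ cuts must reduce the dimension of the set of possible parameters, which can happen only $N$ times. The total cost has order
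$$T/L+NL^n+(S+1)L^{n-1},$$
and optimizing $L$ gives $\Phi$.

For the lower bound, let $g(x)=x^2-2$. Each term of the reversed orbit $g^{m-1}(\theta),\dots,g(\theta),\theta$ carries a new random sign. With $n$ checkpoints, a system can output this sequence in $O(nm^{1+1/n})$ rounds. The inputs that make it do so are fixed in advance, and $\theta$ has a density, so the difficulty is not caused by exceptional parameter values.

### 3.1 Minimax Rates for the Class of All Polynomial Systems

Let $\mathcal P_{n,d}$ be the class of all systems with state in $\mathbb R^n$, scalar input and scalar output, in which $f$ and $h$ have total degree at most $d$ in $(x,u)$.

**Corollary 2.** *For fixed $n\ge1$ and $d\ge5$,*
$$\operatorname M(T,\mathcal P_{n,d})=\Theta\big(T^{n/(n+1)}\big).$$
*The minimax cumulative squared error on realizable streams with outputs in $[-2,2]$ has the same order.*

If the state were visible, this class could be learned with $\binom{n+1+d}{d}$ mistakes. Indeed, a consistent learner errs only when the vector of monomials of $(x_t,u_t)$ leaves the span of the earlier ones. Raman et al. (2025) obtained rates between constant and linear from classes constructed for that purpose. Under hidden state, such rates arise for the most basic nonlinear class.

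### 3.2 Systems without Inputs

The lower bound in Theorem 1 uses the inputs only to keep time. A system can do this for itself over extremely long horizons. Let $\mathcal Q_n$ be the class of input-free systems on $\mathbb R^n$ with scalar output and degree at most $4$. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

**Theorem 3 (Systems without Inputs).** *There is a universal constant $C$ such that, for all sufficiently large $n$ and all $T\le\operatorname{tow}(\lfloor(n-2)/22\rfloor)$,*
$$\frac{T^{1-44/n}}{32n^4}\le\operatorname M(T,\mathcal Q_n)\le Cn\,T^{1-1/(n+1)}.$$

The upper bound holds for every $T$. The lower bound needs some restriction on $T$, because input-free polynomial systems have a finite mistake bound. The proof is in Appendix C.

### 3.3 Recurrent Networks

**Definition 3 (Analytic architecture).** An *analytic architecture* is a family $\{(f_\theta,h_\theta):\theta\in\mathbb R^N\}$ with state in $\mathbb R^n$, computed from $(\theta,x,u)$ and real constants by a fixed finite circuit. Its gates are $+$, $\times$, $\exp$, $\log$ and $v\mapsto1/v$. The last two are applied only to quantities that are positive for all $(\theta,x,u)$.

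These gates express tanh, the logistic function, softmax, softplus, and layer normalization with a positive offset.

**Theorem 4 (Recurrent Networks).**

(i) *For every analytic architecture $\mathcal F$, there are $C_{\mathcal F}<\infty$ and $\varepsilon>0$, with $\varepsilon$ depending only on $N+n$, such that*
$$\operatorname M(T,S,\mathcal F)\le C_{\mathcal F}\,(S+1)^{\varepsilon}\,T^{1-\varepsilon}.$$
*A deterministic learner achieves this bound, even with blanks.*

(ii) *There is an input-free system $(f,h)$ on $\mathbb R$, computed by ReLU networks, with $\operatorname M(T,\{(f,h)\})\ge T/2$. There is also such a system with $f,h\in C^\infty$.*

Part (i) places no bound on the weights, the states or the inputs. In part (ii) the class has one element, so it could be predicted without error if the state were visible. The proof, in Appendix D, replaces irreducible varieties by connected analytic manifolds.

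## 4 Agnostic Learnability

We now allow arbitrary streams. The best run may disagree with the observed outputs on any set of rounds, and the learner does not know which ones.

**Theorem 5 (Minimax Expected Flow Regret).** *There is a universal constant $C$ such that the following hold.*

(i) *Every polynomial family of format $(n,N,d)$ satisfies $\operatorname{FR}(T,S,\mathcal F)\le C\sqrt{n\log_2(4d)\,T\,\Phi}$.*

(ii) *If $T\ge64n^2\max\{N,S+1\}$, then $\operatorname{FR}(T,S,\mathcal F_{n,N})\ge\sqrt{T\Phi}/(128n)$.*

(iii) *For fixed $n\ge1$ and $d\ge5$, we have $\operatorname{FR}(T,\mathcal P_{n,d})=\Theta\big(T^{(2n+1)/(2n+2)}\big)$.*

(iv) *Every analytic architecture satisfies $\operatorname{FR}(T,S,\mathcal F)=O\big((S+1)^{\varepsilon/2}T^{1-\varepsilon/2}\big)$, with $\varepsilon$ as in Theorem 4.*

All these classes therefore have sublinear regret whenever $S=o(T)$. The Flow regret bound of Raman et al. (2025) requires each state to have boundedly many possible successors, so it does not cover real polynomial maps even when the state is visible.

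For the upper bounds, we treat the rounds on which a run is wrong as blanks. This gives a multiclass problem whose Littlestone dimension exceeds the mistake bound with blanks by at most one. For the lower bound, the system repeats each term of the reversed orbit $L$ times, which lengthens the schedule by only a constant factor. Nature fills the repetitions with random signs. The proof is in Appendix E.

## 5 Discussion and Future Directions

We have determined the minimax rates for predicting polynomial systems with hidden state, up to factors that depend only on $n$ and $d$. Several questions remain.

Our learners may keep exponentially many guesses, and we do not know whether an efficient learner attains the same exponent. They tolerate sparse shocks and arbitrary corruption of individual outputs, but they rely on the remaining outputs being exact. Our results give no useful guarantee when every observation is slightly perturbed.

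The exponent in Theorem 4 is very small. Polynomial circuits are analytic architectures, so $\varepsilon\le1/(n+1)$ in general, but the true rate for tanh networks is open. Finally, our lower bound uses iterated square roots. It would be interesting to know whether systems over the integers are easier to predict.

## References

- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.
- L. Clemente, M. Donten-Bury, F. Mazowiecki and M. Pilipczuk. On rational recursive sequences. *STACS*, 2023.
- D. Coppersmith and M. Jakobsson. Almost optimal hash sequence traversal. *Financial Cryptography*, 2002.
- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR* 16, 2015.
- E. Dogariu, A. Brahmbhatt and E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990, 2025.
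- I. Doron-Arad, I. Mehalel and E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.
- A. Gabrielov and N. Vorobjov. Complexity of stratifications of semi-Pfaffian sets. *Discrete Comput. Geom.* 14, 1995.
- A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004.
- U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.
- A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.* 1, 1992.
- S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.
- E. Hazan, S. Shalev-Shwartz and N. Srebro. Research program: theory of learning in dynamical systems. arXiv:2512.19410, 2025.
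- E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.
- A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
- P. Koiran and E. D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.* 86, 1998.
- H. Krawczyk. How to predict congruential generators. *J. Algorithms* 13, 1992.
- J. C. Lagarias and J. A. Reeds. Unique extrapolation of polynomial recurrences. *SIAM J. Comput.* 17, 1988.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.
- N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.* 108, 1994.
- D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.
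- C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.
- V. Raman, U. Subedi and A. Tewari. The complexity of sequential prediction in dynamical systems. *L4DC*, 2025. arXiv:2402.06614.
- E. D. Sontag. On the observability of polynomial systems, I: finite-time problems. *SIAM J. Control Optim.* 17, 1979.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- A. Tsiamis and G. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.

## Appendix A. Proof of the Upper Bound in Theorem 1

Define polynomial maps on $\bar K^{N+n}$ by
$$F_t(\theta,x)=(\theta,f_\theta(x,u_t)),\qquad H_t(\theta,x)=h_\theta(x,u_t),\qquad\pi(\theta,x)=\theta.$$
For every irreducible variety $V$,
$$\deg\overline{F_t(V)}\le d^n\deg V\qquad\text{and}\qquad\overline{\pi\big(\overline{F_t(V)}\big)}=\overline{\pi(V)}.\tag{2}$$
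For the first claim, intersect $V\times\bar K^n$ with the $n$ hypersurfaces given by $x'=f_\theta(x,u_t)$, project onto $(\theta,x')$, and apply Fact 1. The second claim follows from $\pi\circ F_t=\pi$ and continuity.

The learner keeps a finite list of *guesses* $(w,V,c,a)$. Here $w>0$ is a weight, $V\subseteq\bar K^{N+n}$ is an irreducible variety, $c$ counts cuts, and $a$ is an age.

> **Algorithm 1 (Weighted majority with scheduled forgetting).**
>
> Fix an integer $L\ge1$ and start with the single guess $(1,\bar K^{N+n},0,0)$. In round $t$, perform the steps below. Skip Steps 1 and 2 if the round is blank.
>
> 1. **Predict.** A guess votes for $y$ if $H_t$ is identically $y$ on $V$. Predict a label in $\mathcal Y$ whose voters have the largest total weight.
>
> 2. **Split.** Receive $y_t$ and keep the guesses that voted for it. Replace every other guess $(w,V,c,a)$ by the following children.
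>    - The *restart child* $(w/4,V,0,0)$.
>    - If $H_t$ is not constant on $V$, choose a coordinate $H_t^i$ that is not constant on $V$. For each irreducible component $V'$ of $V\cap\{H_t^i=y_t^i\}$, create the *cut child*
>    $$\Big(\frac{w\deg V'}{4d\deg V},\ V',\ c+1,\ a\Big).$$
>
> 3. **Advance or forget.** For each guess, increase $a$ by one. If $1\le c\le n$ and $a<L^c$, replace $V$ by $\overline{F_t(V)}$. Otherwise *forget*: replace $(V,c,a)$ by $\big(\overline{\pi(V)}\times\bar K^n,0,0\big)$.

**Mistakes reduce the total weight.** By Fact 1, the cut children of a guess of weight $w$ have total weight at most $w/4$. All its children together therefore have weight at most $w/2$, and the total weight never increases.

On a mistake, the voters for $y_t$ hold at most half of the total weight. The total is then multiplied by at most $3/4$. If the learner makes $M$ mistakes and some final guess has weight $w$, it follows that
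$$M\le\frac{\log_2(1/w)}{\log_2(4/3)}\le\frac52\log_2\frac1w.\tag{3}$$

**A line of descent.** Fix a run, with parameter $\theta^\star$ and states $x_t$, that agrees with the revealed outputs. Write $z_t=(\theta^\star,x_t)$. We follow one guess through time, starting from the initial one. When it is replaced in Step 2, we choose a child as follows.

- If $z_t\notin V$, follow the restart child.
- If $z_t\in V$, then $H_t$ is not constant on $V$, since otherwise the guess would have voted for $y_t$. Follow a cut child whose variety contains $z_t$.

Along this line, $\theta^\star\in\overline{\pi(V)}$ at all times. This holds initially and after every cut, and by (2) no other operation changes $\overline{\pi(V)}$. Cuts can only shrink that set. In particular, if $c=0$ at the start of round $t$, then $V=\overline{\pi(V)}\times\bar K^n$ contains $z_t$.

An *epoch* begins in a round in which $c$ changes from $0$ to $1$. It ends at the next forgetting step, or when the game ends. Epochs are disjoint intervals of rounds, and the guess does not change outside them. The *span* $s$ of an epoch is the number of rounds from its first cut to its last cut, inclusive.

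**The cost of an epoch.** Suppose an epoch starts with variety $P\times\bar K^n$ and weight $w$, and that it has $c$ cuts and span $s\ge c$. Let $V^\star$ be the variety immediately after its last cut. Put $P'=\overline{\pi(V^\star)}$, and let $w'$ be the weight at the end of the epoch. By (2), the next epoch, if there is one, starts from $P'\times\bar K^n$.

Each cut multiplies the ratio of degree to weight by exactly $4d$. Each of the $s-1$ advances between the first and last cuts multiplies it by at most $d^n$. After the last cut, the weight can only be divided by $4$, once, through a restart. Fact 1 gives $\deg P'\le\deg V^\star$. Hence
$$\frac{\deg P'}{w'}\le4\,(4d)^c\,d^{n(s-1)}\,\frac{\deg P}{w}\le(4d)^{(n+2)s}\,\frac{\deg P}{w}.$$
Growth of the degree after the last cut does not enter this bound. Initially $\deg P=w=1$, and degrees are at least $1$. Multiplying over all epochs, the final weight satisfies
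$$\log_2\frac1w\le(n+2)\log_2(4d)\sum_{\text{epochs}}s.\tag{4}$$

**The sum of the spans.** An epoch with $c$ cuts has
$$s\le L^{c-1}.\tag{5}$$
For $c=1$ this holds because $s=1$. For $c\ge2$, the guess had $c-1$ cuts at the end of round $s-1$ of the epoch and did not forget, so $s-1<L^{c-1}$.

Every epoch is of one of the following kinds.

1. *It has $n+1$ cuts.* Each cut lowers the dimension and no advance raises it. Thus
$$\dim P'\le\dim V^\star\le\dim P+n-(n+1)<\dim P.$$
There are at most $N$ such epochs. By (5), each has $s\le L^n$.

2. *It has $c\le n$ cuts and ends because its age reaches $L^c$.* By (5), its length is at least $Ls$. The spans of these epochs sum to at most $T/L$.

3. *It has $c\le n$ cuts and ends with a restart or at the end of the game.* Cuts and advances keep $z_t$ in $V$ unless a shock occurs. A restart therefore requires a shock between two rounds of the epoch. There are at most $S+1$ epochs of this kind, and each has $s\le L^{n-1}$.

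Consequently,
$$\sum_{\text{epochs}}s\le NL^n+\frac TL+(S+1)L^{n-1}.\tag{6}$$

**Choosing $L$.** Let
$$\lambda=\min\big\{(T/N)^{1/(n+1)},\ (T/(S+1))^{1/n}\big\},$$
where the first entry is infinite if $N=0$. Then $T/\lambda\le\Phi$. If $\lambda<1$, then $\Phi>T$ and the theorem is trivial. Otherwise take $L=\lfloor\lambda\rfloor$. The right side of (6) is at most $4T/\lambda\le4\Phi$. Combining this with (3) and (4) proves Theorem 1(i). ∎

## Appendix B. Proofs of the Lower Bound in Theorem 1 and of Corollary 2

**A random backward orbit.** Let $g(x)=x^2-2$. Draw $z_0=2\cos\varphi$ with $\varphi$ uniform on $[0,2\pi]$. Given signs $\sigma_1,\sigma_2,\dots$, put
$$z_i=\sigma_i\sqrt{2+z_{i-1}}.\tag{7}$$
Then $z_i\in[-2,2]$ and $g(z_i)=z_{i-1}$. The two candidates for $z_i$ coincide only if $z_{i-1}=-2$. This forces $z_0=\pm2$, an event of probability zero.

Suppose the signs are independent and uniform. Then any prediction of $z_i$ from $z_0,\dots,z_{i-1}$ is wrong with probability at least $1/2$. By the half-angle formula, each $z_i$ has the law of $z_0$. The expected squared error of any such prediction is therefore at least $\mathbb E z_i^2=2$.

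**The family.** A *machine of height $k$ with source $\zeta$* has four input letters. They act on the first $k$ state coordinates as follows and leave the others unchanged.

| Letter | New value of $(x^1,\dots,x^k)$ | Output |
|---|---|---|
| Step | $(g(x^1),x^2,\dots,x^k)$ | $0$ |
| Push | $(x^1,x^1,x^2,\dots,x^{k-1})$ | $0$ |
| Pop | $(x^2,\dots,x^k,\zeta)$ | $0$ |
| Read | unchanged | $x^1$ |

For $k=1$, Push leaves the state unchanged. For $k=0$, every letter does.

The family $\mathcal F_{n,N}$ has a separate set of four letters for each of $N+1$ machines. For each $i\le N$, there is a machine of height $n$ with source $\theta_i$. The last machine has height $n-1$, and its source is the last state coordinate $x^n$. This family has format $(n,N,2)$.

**Lemma 6.** *Let $L\ge1$ and $1\le m\le L^k$. There is a word of length at most $k+(2k+1)Lm$, independent of $\zeta$, on which a machine of height $k$ outputs*
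$$g^{m-1}(\zeta),\ g^{m-2}(\zeta),\ \dots,\ \zeta$$
*in this order, each on $L$ consecutive Read letters. All other outputs are $0$.*

*Proof.* View $(x^1,\dots,x^k,\zeta,\zeta,\dots)$ as a stack with its top on the left. The word begins with $k$ Pops, which make every entry equal to $\zeta$. Pop always removes the top entry. Push duplicates the top entry without losing anything, provided $x^k=\zeta$.

For $m\le L^j$, we define a word $R_j(m)$. If the top entry is $v$, this word reads out $g^{m-1}(v),\dots,v$ and then restores the stack. Let $R_0(1)$ consist of $L$ Reads. For $j\ge1$, split $\{0,\dots,m-1\}$ into at most $L$ intervals of size at most $L^{j-1}$. For each interval $\{e,\dots,e+m'-1\}$, from the last to the first, append
$$\text{Push},\quad e\text{ Steps},\quad R_{j-1}(m'),\quad\text{Pop}.$$

In $R_k(m)$, Steps modify only pushed entries, and each Push occurs while fewer than $k$ earlier Pushes are unmatched. Hence $x^k=\zeta$ at every Push, and the outputs are as claimed by induction.

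Outside its recursive calls, $R_j(m)$ has at most $L(m+1)\le2Lm$ letters. By induction, its length is at most $(2j+1)Lm$. ∎

**Proof of Theorem 1(ii).** Choose $(J,k)\in\{(N,n),(S+1,n-1)\}$ to maximize $J^{1/(k+1)}T^{k/(k+1)}$. The maximum is at least $\Phi/2$, and $J\ge1$. Put $B=\lfloor T/J\rfloor$, so that $B\ge64n^2$ and $B\ge T/(2J)$.

If $k\ge1$, let
$$L=\lceil B^{1/(k+1)}\rceil,\qquad m=\lfloor B/(4nL)\rfloor.$$
Then $B/(4nL)\ge\sqrt B/(8n)\ge1$, so $1\le m\le L^k$ and $m\ge B/(8nL)$. The word of Lemma 6 has length at most $4nLm\le B$. If $k=0$, let $L=B$ and $m=1$, so the word has length $B$.

In both cases, $m\ge B^{k/(k+1)}/(16n)$ and $mL\ge B/(8n)$. Therefore
$$Jm\ge\frac\Phi{64n},\qquad JmL\ge\frac T{16n}.\tag{8}$$

Nature plays the word in $J$ consecutive phases and fills the remaining rounds with Pops. If $k=n$, phase $i$ uses the machine with source $\theta_i$. If $k=n-1$, every phase uses the last machine, whose source is set by the initial state or by a shock. In either case, the sources of the $J$ phases can be chosen independently.

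In each phase, let the source be $z_m$ from an independent copy of (7) with uniform signs. That phase reads out $z_1,\dots,z_m$. The learner errs on the first appearance of each with probability at least $1/2$. By (8), its expected number of mistakes is at least $Jm/2\ge\Phi/(128n)$. ∎

**Proof of Corollary 2.** With its coefficients as parameters, $\mathcal P_{n,d}$ is a polynomial family of format $\big(n,(n+1)\binom{n+1+d}d,d+1\big)$. Theorem 1(i) gives the upper bound.

For the lower bound, take one machine of height $n$ and encode its letters as $u\in\{0,1,2,3\}$. Lagrange interpolation in $u$ gives, for each value of the source, a system of total degree at most $5$. The argument above with $(J,k)=(1,n)$ forces $\Omega(T^{n/(n+1)})$ mistakes.

For the squared error, clipping predictions to $[-2,2]$ bounds the cost of a mistake by $16$. In the lower bound, each new sign costs at least $2$ in expectation. ∎

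## Appendix C. Proof of Theorem 3

The class $\mathcal Q_n$ has format $(n,N,5)$ with $N=(n+1)\binom{n+4}4$. Since $N^{1/(n+1)}$ is bounded, Theorem 1(i) gives the upper bound. We turn to the lower bound.

**Clocks.** A *clock of period $P$ and phase $\tau$* is a periodic orbit of a polynomial map, indexed by $t\in\mathbb Z$, with a coordinate $c_t=\mathbb 1\{t\equiv\tau\bmod P\}$. Shifting time gives any desired phase.

**Lemma 7.** *Take a clock of period $P$ and phase $\tau$. Let $1\le m\le P-1$ and $\tau'\equiv\tau+1\pmod P$. Adding five coordinates with updates of degree at most $3$ produces a clock of period $2^mP$ and phase $\tau'$.*

*Proof.* We may assume $\tau=0$. Write $\tau'=(b+1)P+1$. Let $\xi_t$ and $\eta_t$ be the cosine and sine of $2\pi(t/P-b)/2^m$; these two coordinates evolve by a fixed rotation. Add three more:
$$w_{t+1}=c_t\xi_t+(1-c_t)(2w_t^2-1),\qquad v_{t+1}=c_t+(1-c_t)\,v_t\,\frac{1+w_t}2,\qquad c'_{t+1}=c_tv_t.$$
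For an integer $a$, put $\beta=2\pi(a-b)/2^m$. The double-angle formula gives $w_{aP+j}=\cos(2^{j-1}\beta)$ for $1\le j\le P$. Thus
$$v_{(a+1)P}=\prod_{i=0}^{P-2}\frac{1+\cos(2^i\beta)}2.$$
If $2^m$ divides $a-b$, this product is $1$. Otherwise $2^i\beta$ is an odd multiple of $\pi$ for some $i\le m-1$, and the product is $0$. Hence $c'_t=\mathbb 1\{t\equiv\tau'\bmod2^mP\}$. ∎

Let $k=\lfloor(n-2)/22\rfloor$. Start with the clock $c\mapsto1-c$ of period $2$, and apply Lemma 7 a total of $k$ times with $m=P-1$. This gives a cubic map $G$ on $5k+1$ coordinates with a clock of period at least $\operatorname{tow}(k+1)$.

For $2\le R\le\operatorname{tow}(k+1)$, let $x^\star$ be the state of this clock $R-1$ steps before a time at which $c=1$. The quartic map $x\mapsto c\,x^\star+(1-c)G(x)$ then has a clock of period exactly $R$.

Let $L$ be the least power of two that is at least $\max\{n^2,T^{1/(k+2)}\}$. For large $n$, we have
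$$2k\le L\le\operatorname{tow}(k+1),\qquad k\log_2L\le L-2.$$
Build one clock of period $L$ and phase $0$, and another of period $L-1$ and phase $-1$. Applying Lemma 7 to each of them $k$ separate times gives, for $j=1,\dots,k$, coordinates
$$A^j_t=\mathbb 1\{t\equiv1\bmod L^{j+1}\},\qquad B^j_t=\mathbb 1\{t\equiv0\bmod Q_j\},\qquad\text{where }Q_j:=(L-1)L^j.$$

**Registers.** Let $s^{k+1}_t=\theta$ be a constant coefficient. For $j=1,\dots,k$, add the coordinates
$$r^j_{t+1}=A^j_t\,s^{j+1}_t+(1-A^j_t)\,g(r^j_t),\qquad s^j_{t+1}=B^j_t\,r^j_t+(1-B^j_t)\,s^j_t.$$
Initialize them at $r^j_1=s^j_1=2$, which is a fixed point of $g$. The output is $s^1_t$. The system has degree at most $4$ and uses $2(5k+1)+10k+2k\le n$ coordinates.

The register $s^j$ is constant on each *frame* $iQ_j<t\le(i+1)Q_j$, for $i\ge0$. We write its value there as $g^{e_j(i)}(\theta)$, where the exponent $\infty$ stands for the value $2$. Thus $e_{k+1}(i)=0$ for all $i$, and $e_j(0)=\infty$ for $j\le k$.

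Let $i=qL+b$ with $q\ge0$ and $1\le b\le L$. Put $\delta(b)=L-b$ for $b<L$, and $\delta(L)=L$. Frame $i$ holds the value of $r^j$ at time $t=iQ_j$. The last multiple of $L^{j+1}$ strictly before $t$ is $t_0=t-\delta(b)L^j$. The time $t_0+1$ lies in frame $q$ of $s^{j+1}$, and $r^j_{t_0+2}=s^{j+1}_{t_0+1}$. Therefore
$$e_j(qL+b)=e_{j+1}(q)+\delta(b)L^j-2.\tag{9}$$
By downward induction on $j$, all finite values of $e_j$ are congruent modulo $L^j$.

**Counting new signs.** Call $i$ a *record* of $e_j$ if $e_j(i)$ is finite and strictly smaller than all earlier values. If $q$ is a record of $e_{j+1}$, all earlier values exceed $e_{j+1}(q)$ by at least $L^{j+1}$. By (9), the indices $qL+1,\dots,qL+L-1$ are then records of $e_j$.

Since $0$ is a record of $e_{k+1}$, the sequence $e_1$ has at least $(L-1)^k$ records with index below $L^k$. Their frames begin within the first $T':=L^{k+2}$ rounds.

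Let $\theta=z_E$ as in (7), with uniform signs, where $E$ exceeds all finite values of $e_1$. A frame with finite exponent $e$ outputs $z_{E-e}$. Each record frame therefore begins with a sign that is independent of all earlier outputs. Hence
$$\operatorname M(T',\mathcal Q_n)\ge\tfrac12(L-1)^k\ge\tfrac14L^k.$$

Initial states are arbitrary, so a learner for horizon $T\le T'$ can be restarted every $T$ rounds. This gives $\operatorname M(T',\mathcal Q_n)\le(2T'/T)\operatorname M(T,\mathcal Q_n)$. Since $k+2\ge n/22$, we conclude that
$$\operatorname M(T,\mathcal Q_n)\ge\frac T{8L^2}\ge\frac{T^{1-2/(k+2)}}{32n^4}\ge\frac{T^{1-44/n}}{32n^4}.\qquad∎$$

## Appendix D. Proof of Theorem 4

A *Pfaffian chain* on $\mathbb R^q$ of length $r$ and degree $\alpha$ is a sequence of analytic functions $\phi_1,\dots,\phi_r$ such that every first partial derivative of $\phi_j$ is a polynomial of degree at most $\alpha$ in $(z,\phi_1,\dots,\phi_j)$.

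Fix a chain and let $B\ge\max\{2,\alpha\}$. Call a set *$B$-basic* if it is defined by a conjunction of at most $B$ equations and strict inequalities, each polynomial of degree at most $B$ in $(z,\phi_1,\dots,\phi_r)$. We use the following weak form of the standard bounds on components and stratifications.

**Fact 3 (Khovanskii, 1991; Gabrielov and Vorobjov, 1995, 2004).** For every $q$ there is an integer $\kappa\ge1$ such that the following holds with $B'=B^{(r+2)^\kappa}$. Every $B$-basic subset of $\mathbb R^q$ has at most $B'$ connected components. It is also a disjoint union of at most $B'$ analytic submanifolds, called strata, each of which is $B'$-basic for the same chain.

**Proof of (i).** Put $q=N+n$. Fix $s$ consecutive inputs and unroll the circuit for $s$ rounds, as a function of the initial pair $z=(\theta,x)$. Before each gate $\log v$, insert the gate $1/v$.

The gate values, listed in order, form a Pfaffian chain. Its length is at most $Gs$, where $G\ge1$ depends only on the architecture. By the chain rule, each gate increases the degree by at most $2$, so the degree is at most $2Gs$. Further rounds extend the same chain.

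*The learner.* We modify Algorithm 1. In a guess $(w,V,c,a)$, the set $V$ is now a connected component of a basic analytic submanifold $\Sigma\subseteq\mathbb R^q$. It holds candidates for $(\theta,x)$ *at the first round of the current epoch*, or at the current round if $c=0$. Accordingly, $H_t$ is replaced by the analytic map $H$ that sends such a candidate to the current output. Initially $V=\Sigma=\mathbb R^q$.

Voting and restart children are unchanged. To cut by a coordinate $H^i$ that is not constant on $V$, stratify $\Sigma\cap\{H^i=y_t^i\}$ using Fact 3. Each connected component of a stratum is a connected subset of $\Sigma$, so it lies in $V$ or misses $V$. The components that lie in $V$ become the cut children, and they share the weight $w/4$ equally.

These children cover $V\cap\{H^i=y_t^i\}$. Each has smaller dimension than $V$. Otherwise it would be open in $V$, and the identity theorem would make $H^i$ constant on $V$. An epoch therefore has at most $q$ cuts.

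*The cost of a cut.* Consider the cuts within the first $s$ rounds of an epoch. Put
$$E=(Gs+2)^\kappa,\qquad B_0=2Gs,\qquad B_{j+1}=(B_j+1)^E\le B_j^{2E}.$$
By Fact 3 and induction, the $j$-th cut produces $B_j$-basic strata and at most $B_j^{1+E}$ cut children. Since $j\le q$, the base-two logarithm of this number is at most $(2E)^{q+1}\log_2(2Gs)$.

Each such cut thus divides the weight by at most $2^{As^\gamma}$. Here $\gamma=\kappa(q+1)+1$ depends only on $q$, and $A\ge2$ depends only on the architecture. Including a possible restart, an epoch of span $s$ divides the weight by at most $2^{(q+1)As^\gamma}$.

*The schedule.* Define
$$e_0=0,\qquad e_c=1+\gamma e_{c-1},\qquad\ell_c=L^{e_c}.$$
In Step 3, increase $a$ by one. Leave $V$ unchanged if $c\ge1$ and $a<\ell_c$. Otherwise set $V=\Sigma=\mathbb R^q$ and $c=a=0$.

*Analysis.* Inequality (3) holds as before. Follow a line of descent by this rule. If the guess is replaced and no shock has occurred since its epoch began, follow a cut child containing the true pair. If it is replaced after such a shock, follow the restart child.

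As in (5), an epoch with $c$ cuts has $s\le\ell_{c-1}$, and hence $s^\gamma\le\ell_c/L$. The epochs that reach age $\ell_c$ contribute at most $T/L$ to $\sum s^\gamma$. There are at most $S+1$ other epochs, and each contributes at most $\ell_q/L$.

We may assume $S<T$. Take $\varepsilon=1/e_q$ and $L=\lfloor(T/(S+1))^\varepsilon\rfloor$, so that $(S+1)\ell_q\le T$. By (3), the number of mistakes is at most
$$\frac52(q+1)A\cdot\frac{2T}L\le10(q+1)A\,(S+1)^\varepsilon T^{1-\varepsilon}.\qquad∎$$

**Proof of (ii).** Let $f(x)=3|x|-2$ and $h(x)=\max\{-1,\min\{1,3x\}\}$. Both are ReLU networks. Given any signs $\sigma_1,\dots,\sigma_T$, put $x_{T+1}=0$ and $x_t=\sigma_t(x_{t+1}+2)/3$. Then $1/3\le|x_t|\le1$, $f(x_t)=x_{t+1}$ and $h(x_t)=\sigma_t$ for all $t\le T$.

Every sign sequence is therefore realizable, and uniformly random signs force $T/2$ expected mistakes. Both maps can be made $C^\infty$ by changing them only on $(-1/3,1/3)$, which does not affect these runs. ∎

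## Appendix E. Proof of Theorem 5

**Lemma 8.** *If a deterministic learner has mistake bound $D\in\mathbb N$ with blanks, then $\operatorname{FR}(T,S,\mathcal F)\le C\sqrt{(D+1)T}$, where $C$ is the constant of Fact 2.*

*Proof.* The *$t$-th history* of a stream is $(u_1,y_1,\dots,u_{t-1},y_{t-1},u_t)$. We take all histories with $t\le T$ as the instances of a multiclass problem.

For every stream $\omega$ and every run $\rho$ with $S$ shocks on its inputs, introduce a new label $\star_{\omega,\rho}$ and a function $c_{\omega,\rho}$. If the $t$-th output of $\rho$ equals $y_t$, this function maps the $t$-th history of $\omega$ to $y_t$. It maps all other instances to $\star_{\omega,\rho}$. Labels that identify a function in this way are a standard device in multiclass learning; see Daniely et al. (2015).

Let $\mathcal C$ be the class of these functions. Feed the successive histories of $\omega$, with labels $y_t$, to an online learner for $\mathcal C$. Replace any prediction outside $\mathcal Y$ by an arbitrary element of $\mathcal Y$. The function $c_{\omega,\rho}$ has exactly the loss of $\rho$. By Fact 2, it suffices to prove that $\operatorname{Ldim}(\mathcal C)\le D+1$.

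Suppose there is a Littlestone tree of depth $D+2$. Each edge in its first $D+1$ levels lies on two root-to-leaf paths, and these are realized by different functions. A label $\star_{\omega,\rho}$ is used by only one function, so all these edges have labels in $\mathcal Y$.

Consider two consecutive nodes $\xi,\xi'$ in these levels, joined by an edge labeled $y$. For each of the two labels $y'$ leaving $\xi'$, some stream has both $(\xi,y)$ and $(\xi',y')$ as prefixes. If $\xi'$ were no longer than $\xi$, then $(\xi,y)$ would determine $y'$. This is impossible, because the two labels are distinct. Hence $\xi'$ extends $(\xi,y)$.

Now play against the given learner by walking down the tree. At a node, supply the inputs of its history that have not yet been played. Declare all these rounds blank except the last. In that round, reveal an outgoing label that differs from the learner's prediction, and follow its edge.

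After $D+1$ nodes, the learner has made $D+1$ mistakes. Some $c_{\omega,\rho}$ agrees with the path taken. The inputs played are then a prefix of those of $\omega$, and all revealed outputs agree with $\rho$. This contradicts the mistake bound with blanks. ∎

Parts (i) and (iv) of Theorem 5 follow from Lemma 8, Theorem 1(i) and Theorem 4(i).

**Proof of (ii).** Use the inputs and the values $J,k,m,L$ from Appendix B. Each phase contains $m$ blocks of $L$ Reads. Outside these blocks, nature reveals $0$, as does every run.

In each phase, draw $z_0$ as before. In the $i$-th block, reveal the outputs
$$\eta_1\sqrt{2+z_{i-1}},\ \dots,\ \eta_L\sqrt{2+z_{i-1}},$$
where $\eta_1,\dots,\eta_L$ are new independent uniform signs. Let $\sigma_i$ be a majority sign, and define $z_i$ by (7). Every learner makes at least $L/2$ expected mistakes in the block.

Consider the run whose source in each phase is that phase's $z_m$. It outputs $z_i$ throughout the $i$-th block, so it makes $L/2-\frac12\big|\sum_j\eta_j\big|$ mistakes there. Khinchine's inequality gives $\mathbb E\big|\sum_j\eta_j\big|\ge\sqrt{L/2}$. By (8), the expected regret is at least
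$$Jm\sqrt{\frac L8}=\sqrt{\frac{(Jm)(JmL)}8}\ge\frac{\sqrt{T\Phi}}{128n}.\qquad∎$$

**Proof of (iii).** The upper bound is part (i). For the lower bound, apply the preceding argument with $(J,k)=(1,n)$ to the machine embedded in $\mathcal P_{n,d}$ in the proof of Corollary 2. There $m=\Omega(T^{n/(n+1)})$ and $mL=\Omega(T)$, so the regret is at least $m\sqrt{L/8}=\Omega\big(T^{(2n+1)/(2n+2)}\big)$. ∎
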